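# How Well "Ignoring Delete Lists" Works: Tight Exit Distances under $h^+$, and Hard Domains with Easy Topology

Claude

*Autonomous unpublished manuscript*

## Abstract

Hoffmann (2005) classified 30 planning benchmarks by their topology under $h^+$, the length of an optimal delete-free plan. His central result gives, for 12 domains, constant bounds on the exit distance from local minima and from benches. In four of these domains the true values were left open. We show that the bench bound in Schedule drops from 5 to exactly 2, and that the bench bounds in Satellite and Zenotravel are attained.

In Dining-Philosophers, where both bounds were 31, we derive a formula for $h^+$. Hoffmann's description does not fix how a pending queue update restricts other actions, so we treat three formalizations. None of them has a bench. In two, the maximal exit distance from local minima is exactly 22, which refutes the conjectured value 15. In the third it grows linearly with the number of philosophers, although enforced hill-climbing still never searches deeper than 23 steps.

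We also answer Hoffmann's question whether a domain with both constant bounds can be NP-hard. There is an NP-complete STRIPS domain whose solvable instances have $h^+$ equal to the goal distance. There is another whose solvable instances are undirected, have no local minima, and have bench exit distance at most 1.

## 1. Introduction

Many successful planners estimate the distance to the goal by solving a relaxed task in which actions delete nothing. FF (Hoffmann & Nebel, 2001) combines such an estimate with *enforced hill-climbing*, which repeatedly runs a breadth-first search to a nearest state with a smaller estimate. Each search takes time exponential in its depth, so the distance to a better state governs the running time.

Hoffmann (2005) studied this distance under the idealized estimate $h^+$. His Theorems 2 and 3 bound it by a constant in 12 benchmark domains, where enforced hill-climbing with access to $h^+$ is therefore polynomial. He left three questions about this class of domains.

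1. Are the bench bounds for Satellite, Schedule and Zenotravel tight?
2. What is the true bound in Dining-Philosophers? He gave 31 and conjectured 15.
3. Can plan existence be NP-hard in a domain of this class? He reported an NP-hard domain without local minima, but its benches have unbounded exit distance.

We answer all three. The answer to the second depends on a detail of the encoding, and we give it for three readings of that detail. Under one reading, the constant bound on local minima fails, and we show why the consequence for enforced hill-climbing survives.

The closest later work is by Hoffmann (2011), who derives exit distance bounds from causal graphs and proves that deciding the topology of a given task is PSPACE-complete. His overview of the benchmarks retains both bounds of 31. Betz and Helmert (2009) study the complexity of computing $h^+$ in individual domains, and Helmert and Mattmüller (2008) study its accuracy. Helmert (2006) determines the complexity of planning in the domains of the third and fourth planning competitions. We know of no earlier answer to any of the three questions.

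Section 2 gives the background, and Section 3 proves the core lemmas. Section 4 states the exit distances and outlines their proofs. Section 5 treats the complexity question, and Section 6 concludes. Appendix A contains the full proofs for Section 4, and Appendix B describes the three simpler domains.

## 2. Background

### 2.1 Planning Framework

A state is a set of facts. An action has a precondition, an add list and a delete list; Schedule also uses conditional effects. A *domain* consists of finitely many predicates and operators, together with a set of instances. All states considered are reachable from the initial state. As in Hoffmann (2005), statements about topology concern solvable instances.

The goal distance $gd(s)$ is the length of a shortest plan from $s$. The value $h^+(s)$ is the length of a shortest *relaxed plan*, that is, a plan when all delete lists are ignored. Either value is $\infty$ if no such plan exists.

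### 2.2 Domains Overview

Satellite, Schedule and Zenotravel are described in Appendix B. Dining-Philosophers comes from a translation of Promela models (Edelkamp, 2003). We formalize the description by Hoffmann (2005, Appendix B.7), omitting the bookkeeping for message types and queue cells.

There are $n\ge2$ philosophers and $n$ forks, indexed modulo $n$. Philosopher $i$ has right fork $i$ and left fork $i+1$, so the *users* of fork $f$ are $f-1$ and $f$. A fork is a queue that is *full* when the fork lies on the table and *empty* otherwise. Philosopher $i$ follows this automaton.

| state $k$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| command | put $i$ | take $i$ | take $i+1$ | put $i$ | put $i+1$ |
| successor $k'$ | 1 | 2 | 3 | 4 | 1 |

If $c$ takes fork $f$, let $need(c)=full(f)$ and $result(c)=empty(f)$. For a put, exchange the two. A transition of $i$ out of state $k$, with command $c$ on fork $f$, consists of four actions.

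| action | precondition | add list | delete list |
|---|---|---|---|
| activate | $at(i,k)$, $pending(i)$ | $active(i,c)$ | $pending(i)$ |
| initiate | $active(i,c)$, $settled(f)$ | $enabled(i,c)$, $requested(c)$ | the precondition |
| update | $requested(c)$, $need(c)$ | $settled(f)$, $result(c)$ | the precondition |
| perform | $at(i,k)$, $enabled(i,c)$, $settled(f)$ | $at(i,k')$, $pending(i)$ | $at(i,k)$, $enabled(i,c)$ |

The derived fact $blocked(i)$ holds if $at(i,k)$, $active(i,c)$, $settled(f)$ and $result(c)$ hold for some transition of $i$. Initially, all philosophers are pending in state 0, and all forks are empty and settled. The goal is that every philosopher is blocked.

Hoffmann's description does not say exactly how an unsettled fork restricts other actions. We consider three *guards*.

- **Local guard.** The actions are as in the table.
- **Exclusive guard.** Activate, initiate and perform also require all forks to be settled.
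- **Mixed guard.** Activate and perform have this extra requirement, but initiate does not.

Hoffmann's argument for the bound 31 moves a few neighbors regardless of the other philosophers, which fits the local guard. In his discussion of dead ends, an impossible command halts everything, which fits the exclusive guard. As far as we recall, the competition file uses the mixed guard. We have not checked this against the file, and our results concern the formalizations just given.

### 2.3 Local Search Topology

The following notions are Hoffmann's. A path is *flat* if $h^+$ is constant on it. An *exit* is a state that has a successor with smaller $h^+$ value. A *plateau* is a maximal strongly connected set of states with equal value. A plateau of finite positive value is

- a *local minimum* if no flat path leads from it to an exit;
- a *bench* if such a path exists and some state of the plateau is not an exit.

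The *exit distance* $ed(s)$ is the length of a shortest path, flat or not, from $s$ to an exit of value $h^+(s)$. We write $mlmed$ and $mbed$ for its maxima over the states on local minima and on benches. A maximum over no states is 0. A state space is *undirected* if every transition can be reversed in one step.

If an action leads from $s$ to $s'$, prefixing it to a relaxed plan for $s'$ gives a relaxed plan for $s$. So $h^+$ falls by at most 1 per step. Writing $d(s)$ for the distance from $s$ to a state of smaller value, we have
$$ed(s)=d(s)-1\qquad\text{whenever }0<h^+(s)<\infty .$$

## 3. Some Core Lemmas

The Dining-Philosophers lemmas in this section hold under all three guards.

### 3.1 Relaxed Plans in Dining-Philosophers

Fix a path from the initial state to $s$. A philosopher's *phase* is A, I, U or P, according to whether the last action done for it was activate, initiate, update or perform. The initial phase is P.

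Its *position* is its automaton state, except in phase U, where it is the successor state. Its *next command* is the command of its position. It *holds* its right fork in positions 0, 2 and 3, and its left fork in positions 3 and 4. In particular, a put can be the next command only of the fork's holder.

Induction along the path gives two invariants.

- A fork is empty if and only if it is held, and it has at most one holder.
- A fork is unsettled if and only if a philosopher in phase I has its command on that fork. There is at most one such philosopher, and we call its command *outstanding*.

Suppose a take is outstanding on an empty fork $f$. Its update needs $full(f)$, which needs a put to be initiated, which in turn needs $settled(f)$. So $f$ cannot be settled even in the relaxation. The philosopher concerned can never activate a command again, and $h^+(s)=\infty$.

All other states are called *live*. A state is *quiescent* if all forks are settled. Quiescent states are live.

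A command $c$ is *open* if its fork is settled and $need(c)$ holds. Each settled fork has exactly one open command. In a live state, nobody has an outstanding command on a fork held by someone else. This gives the following fact.

**(O)** *In a live state, if a philosopher outside phase I has a put as its next command, then that command is open.*

A philosopher's *candidates* are its next command and, in phase U, also the command just carried out. The philosopher is *exposed* if all its candidates are open. In that case, the set of their forks is its *demand*. A philosopher in phase I is never exposed.

Let $\tau(s)$ be the least size of a set of forks that meets every demand. Give the phases A, P, U, I the weights 0, 1, 2, 3, and let $b(s)$ be the total weight of all philosophers.

Hoffmann (2005) observed that a philosopher can block itself in the relaxation, by making a fork both full and empty. The next lemma develops this observation into an exact formula.

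**Lemma 1** *In every live state $s$ of Dining-Philosophers, $h^+(s)=b(s)+2\tau(s)$.*

**Proof:** For the upper bound, let $X$ be a smallest set of forks meeting all demands. Choose one candidate for each philosopher: one on a fork of $X$ if the philosopher is exposed, and one that is not open otherwise.

Apply all outstanding updates. Then let the philosophers in phases I and U perform. Then let all philosophers outside phase A activate their chosen candidates, which is possible because old $at$ facts persist. This uses $b(s)$ actions.

If a chosen command $c$ is not open in $s$, then $result(c)$ now holds. Indeed, either it held in $s$, or the fork was unsettled and is now both full and empty. For each fork of $X$ that carries an open chosen command, one initiate and one update add the result of that command. All philosophers are then blocked.

For the lower bound, take any relaxed plan. It contains

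- an activate for each philosopher outside phase A;
- a perform out of the current automaton state for each philosopher in phase U or I, to obtain $pending$;
- an update on the fork of each philosopher in phase I, to permit that perform.

These are $b(s)$ distinct actions. Let $X$ be the set of forks that are settled in $s$ and whose open command is updated by the plan. Each of them accounts for two further actions, an initiate and an update.

Now let $i$ be an exposed philosopher whose demand misses $X$. The plan adds $result(c)$ for no candidate $c$ of $i$, so it blocks $i$ through some other command. Hence it performs the transition out of the position of $i$, and it initiates the next command of $i$. Neither action has been counted.

Adding one fork for each such philosopher extends $X$ to a set meeting all demands. The plan therefore has at least $b(s)+2\tau(s)$ actions. □

### 3.2 Benches

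**Lemma 2** *Dining-Philosophers has no flat transition between live states. Hence it has no benches, and every live non-goal state that is not an exit is a local minimum.*

**Proof:** An initiate raises $b$ by 3, and every other action lowers it by 1. By Lemma 1, each transition between live states changes the parity of $h^+$. So plateaus of finite value are single states, and flat paths from them have length 0. □

In Schedule, flat paths exist, but they can always be shortened. The proof splits $h^+$ by objects, a natural decomposition in this domain (cf. Betz & Helmert, 2009).

**Lemma 3** *Let $s$ be a Schedule state with $0<h^+(s)<\infty$ from which a flat path leads to an exit. Then $ed(s)\le2$.*

**Proof:** Let $c_o(s)$ be the least number of relaxed working steps that achieve the goals of object $o$ when the marks *busy* and *scheduled* are disregarded. This number depends only on the attributes of $o$. Call $o$ *finished* if $c_o(s)=0$, and put $C(s)=\sum_o c_o(s)$.

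In the relaxation, one time step frees all machines and objects for good. Thus $C\le h^+\le C+1$. We have $h^+=C$ if there are no marks, and $h^+=C+1$ if an unfinished object is scheduled.

Let $l=h^+(s)$. Extend the flat path by one step that lowers $h^+$, and write it as $s=s_0,s_1,\dots$. Let $j$ be least with $C(s_j)<l$. If $j=0$, a time step lowers $h^+$, so $s$ is an exit.

Otherwise $h^+(s_i)=C(s_i)=l$ for all $i<j$, so no unfinished object is scheduled in these states. Every working step before the $j$-th action therefore leaves its object finished.

The $j$-th action $a$ lowers $c_o$ for some object $o$ that is unfinished in $s_{j-1}$. No earlier action can have worked on $o$, so $o$ has the same attributes in $s$ and in $s_{j-1}$. From $s$, apply a time step if there are marks, then $a$, then a time step. The resulting state has $h^+=C<l$, so $d(s)\le3$. □

### 3.3 Local Minima

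We return to Dining-Philosophers. To *prepare* a philosopher in phase U or P is to bring it to phase A, which takes two steps or one. To *advance* a philosopher in phase A whose next command is open is to apply initiate, update, perform and activate for it. Both operations are possible in quiescent states under every guard, and they preserve quiescence.

In a quiescent state, call a fork *hot* if the open command on it is some philosopher's next command. This depends only on the positions.

**Lemma 4** *Let $s$ be quiescent, with nobody in phase P. Let $F$ be a set of forks, and let $u$ be the number of their users in phase U. Suppose that, once these users are prepared, some sequence of $a$ advances lowers the number of hot forks. Suppose also that, before and after each advance, the advancing philosopher's next command is on a fork of $F$. Then a quiescent state with smaller $h^+$ value is reachable from $s$ in $2u+4a-1$ steps.*

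**Proof:** Preparing a philosopher in phase U lowers $b$ by 2 and changes at most one demand, so it does not raise $h^+$.

After the preparations, every demand that meets $F$ is a singleton. Hence $\tau$ is the number of hot forks in $F$, plus the number of forks needed for the demands disjoint from $F$. The advances change neither those demands, nor the hot forks outside $F$, nor $b$. They therefore lower $h^+$ by at least 2.

The last action is an activate, which lowers $h^+$ by exactly 1. Omit it. □

## 4. A Sharpened Planning Domain Taxonomy

We state the results for local minima first and for benches second.

**Theorem 1** *Consider Dining-Philosophers with $n$ philosophers under $h^+$.*

1. *With the local or the exclusive guard, $mlmed\le22$, with equality for $n=4$.*
2. *With the mixed guard, $2\lfloor n/3\rfloor\le mlmed\le24n+22$. Quiescent non-goal states have exit distance at most 22, and this value occurs for $n=4$. Every breadth-first search made by enforced hill-climbing has depth at most 23.*

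For quiescent states, we find a sequence as in Lemma 4 with $2u+4a\le24$. The worst case has philosophers alternating between positions 4 and 1. Two neighbors can share the relaxed cost of blocking on a common fork, and this configuration takes five transitions to create enough sharing.

Under the mixed guard, many commands can be outstanding at once. All must be updated before anyone completes a transition, and each update can raise $h^+$. The bound 31 then fails for $n\ge48$. However, enforced hill-climbing never starts a search in such a state.

**Theorem 2** *Under $h^+$, the maximum of $mbed$ over all solvable instances is 0 in Dining-Philosophers with any of the three guards, 2 in Schedule, 2 in Zenotravel, and 4 in Satellite.*

The first two upper bounds are Lemmas 2 and 3. The other two are Hoffmann's, and we supply matching examples.

The table lists the pairs $(mlmed, mbed)$, with new values in bold. The local minimum values in the first three rows, including their tightness, are due to Hoffmann (2005).

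| Domain | Hoffmann (2005) | Worst case |
|---|---|---|
| Zenotravel | 2, at most 2 | 2, **2** |
| Satellite | 4, at most 4 | 4, **4** |
| Schedule | 5, at most 5 | 5, **2** |
| Dining-Philosophers, local or exclusive guard | at most 31, at most 31 | **22**, **0** |
| Dining-Philosophers, mixed guard | guard not distinguished | **Θ(n)**, **0** |

The other eight domains of the class have no local minima, and Hoffmann notes that their bench bounds are attained.

## 5. Relating Topology to Complexity

Suppose a STRIPS domain has $mlmed\le c$ and $mbed\le c$ in all solvable instances. Then every state of finite positive value has a better state within $c+1$ steps. A solvable instance thus has a plan of length at most $(c+1)h^+(I)$, where $I$ is the initial state. Since $h^+(I)$ is at most the number of facts, plan existence for instances of the domain is in NP. This upper bound is attained.

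**Theorem 3** *There are STRIPS domains $D_1$ and $D_2$, both with NP-complete plan existence, such that:*

1. *In every solvable instance of $D_1$, $h^+(s)=gd(s)$ for all states $s$. In particular, $mlmed=mbed=0$.*
2. *Every solvable instance of $D_2$ is undirected, has no local minima, and has $mbed\le1$.*

So $D_2$ satisfies the same bounds as Logistics, Gripper and Ferry. The construction makes a relaxed plan pay for using both literals of a variable, as in Bylander's (1994) hardness proof for optimal relaxed planning. Here the payment is made so large that it is never worthwhile in any state.

**The common part.** Let $\varphi$ be a CNF formula with $n\ge1$ variables and $m\ge1$ clauses. There are facts $val(\ell,r)$ for literals $\ell$ and *rows* $r=0,\dots,n$, and pointer facts $at(t)$. Initially $at(0)$ holds, and row 0 contains all negative literals. A *flip* requires $at(0)$ and replaces a literal of row 0 by its complement.

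A *track* is a sequence of steps. A *forward action* for step $t$ requires $at(t-1)$ and replaces it by $at(t)$. There are two kinds of steps.

- A *test* of a clause in row $r$ has one forward action for each literal $\ell$ of the clause. The action also requires $val(\ell,r)$.
- A *copy* of a variable into row $r$ has one forward action for each literal $\ell$ of the variable. The action also requires $val(\ell,r-1)$ and adds $val(\ell,r)$.

The *core* copies all variables into row 1, then into row 2, and so on up to row $n$. It then tests every clause in row $n$. It has $N=n^2+m$ steps.

**The domain $D_1$.** The track is the core, and the goal is $at(N)$.

**The domain $D_2$.** The track is a *gate* followed by the core. The gate tests each clause twice in succession in row 0, so the track has $T=2m+N$ steps. There are three additions.

- Every forward action has a *backward action*. It requires $at(t)$ and $val(\ell,r)$, and replaces $at(t)$ by $at(t-1)$. For a copy, it also deletes $val(\ell,r)$.
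- A switch is either *on* or *off*, initially *off*, and can be toggled at any time. Step $T$ requires *on* in both directions. The goal is $at(T)$ and *off*.
- For $0\le j<m$, a *shortcut* requires *on*, *off* and $at(2j)$, and adds $at(2j+2)$. Shortcuts are applicable only in the relaxation.

Static facts can describe the track and the literals, so each domain needs only a fixed finite set of operators. Its instances are those obtained from formulas in this way.

For an assignment $x$ and a satisfiable $\varphi$, let $\delta(x)\le n$ be the Hamming distance from $x$ to a nearest model.

**Lemma 5** *Let $\varphi$ be satisfiable. Consider a state of either domain in which row 0 contains $x$ and the pointer has passed no step of the core. Every relaxed plan for this state contains at least $N+\delta(x)$ actions that are flips or forward actions of the core. If $x$ is not a model, the plan contains a flip.*

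**Proof:** The plan contains a forward action for each of the $N$ core steps. Let $Y$ be the set of literals it reaches in row $n$. Then $Y$ contains a literal of every variable and a literal of every clause. Each member of $Y$ is copied into all $n$ rows, and it either belongs to $x$ or is produced by a flip.

If $Y$ contains complementary literals, the plan has a flip and at least $n\ge\delta(x)$ additional copy actions. Otherwise $Y$ is a model, and the plan has at least $\delta(x)$ flips. □

**Proof:** [Theorem 3] Flips occur only at pointer position 0, where rows $1,\dots,n$ are empty. A reachable state is therefore determined by the assignment $x$ in row 0, the pointer position $t$ and, in $D_2$, the switch. Moreover, $x$ passes all tests up to $t$. A plan exists if and only if $\varphi$ is satisfiable, and then there is one of polynomial length. This proves NP-completeness. Assume from now on that $\varphi$ is satisfiable.

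*The domain $D_1$.* If $t=0$, there is a real plan of length $N+\delta(x)$, and Lemma 5 shows that no relaxed plan is shorter. If $t>0$, no flip is possible even in the relaxation. If $x$ is a model, both distances are then $N-t$. Otherwise a test that $x$ fails lies ahead, and both distances are infinite.

*The domain $D_2$.* Flips undo flips, toggles undo toggles, and forward and backward actions undo each other. Shortcuts are never applicable. So the state space is undirected.

For $t<T$ we claim that
$$
h^+=\begin{cases}
1+N+m+\lceil t/2\rceil+\delta(x)&\text{if $x$ is not a model (so $t<2m$)},\\
1+N+m-\lfloor t/2\rfloor&\text{if $x$ is a model and }t\le2m,\\
1+T-t&\text{if $x$ is a model and }t\ge2m.
\end{cases}
$$

Every relaxed plan needs both *on* and *off*, so it contains a toggle. One toggle at the start also enables the shortcuts. The third line follows because each remaining core step needs its own action.

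Now let $t\le2m$. An action raises the largest position reached by at most 2, so crossing the gate takes at least $m-\lfloor t/2\rfloor$ actions. This many suffice: if $t$ is odd, repeat the test just passed, and then use shortcuts. Together with the $N$ core steps, this gives the second line.

If $x$ is not a model, Lemma 5 requires $N+\delta(x)$ flips and core actions, including a flip. The flip needs $at(0)$, which takes $t$ backward actions. Conversely, one can toggle, go back, flip to a nearest model, cross the gate from $t$, and run the core on that model. This gives the first line.

It remains to find the exits. Suppose $x$ is not a model. At $t=0$, a flip toward a nearest model lowers $h^+$. At odd $t$, a backward action lowers it. At even $t>0$, a backward action is flat and leads to an odd position.

Suppose $x$ is a model. For $t<2m$, a forward action lowers $h^+$ at odd $t$ and is flat at even $t$. For $2m\le t<T$, a forward action lowers $h^+$, after one flat toggle if $t=T-1$ and the switch is off. At $t=T$, a non-goal state is solved by a toggle.

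Thus every non-goal state has a flat path of length at most 1 to an exit. □

Hoffmann (2005) found empirically that FF's heuristic largely inherits the topology of $h^+$ in many benchmarks. Theorem 3 shows that no efficient approximation can do so in general, unless P = NP.

**Corollary 1** *Let $h$ be a polynomial-time heuristic whose finite values are polynomially bounded nonnegative integers. Suppose $h$ is zero exactly in goal states and infinite only where $gd=\infty$. Unless P = NP, the two maximal exit distances under $h$ are not both bounded by a constant in $D_1$, nor in $D_2$.*

**Proof:** Given a common bound $c$, run enforced hill-climbing with depth limit $c+1$. This takes polynomial time, and it finds a plan exactly when one exists. □

## 6. Discussion

Together with Hoffmann's tightness results, Theorems 1 and 2 determine both exit distances in all 12 domains of his easiest class. For Dining-Philosophers, they do so relative to a choice of guard. That choice matters: one precondition on the initiate action separates a constant bound from linear growth.

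Theorem 3 shows what membership in the class guarantees. Plans are short, and search is easy once $h^+$ is available, but the full difficulty of an NP-complete problem can lie in evaluating $h^+$.

We have not determined the coefficient of the linear growth under the mixed guard. We also do not know whether an NP-hard STRIPS domain can be undirected and satisfy $h^+=gd$ at the same time.

## Appendix A. Proofs

### A.1 Local Minima

Theorem 1 rests on three further lemmas about Dining-Philosophers.

**Lemma 6** *Under each guard, every quiescent non-goal state $s$ has a quiescent state with smaller $h^+$ value within 23 steps.*

**Proof:** If someone is in phase P, an activate lowers $h^+$. If someone in phase U has a next command that is not open, a perform lowers $h^+$. So assume that nobody is in phase P, and that everyone whose next command is not open is in phase A. It suffices to apply Lemma 4 with $2u+4a\le24$.

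If fork $f$ is full, philosopher $f$ is in position 1 or 4. Hence:

**(H)** *A full fork $f$ is hot unless philosopher $f$ is in position 4.*

*Case 1: nobody is in position 4.* Not everyone is in position 2, since all would then be blocked. Choose $p$ in position 0 or 3 if possible. Otherwise choose $p$ in position 1, in which case fork $p$ is full.

Advance $p$ until it is in position 2. If $p$ started in position 3, then $p+1$ is in position 1, and we also advance $p+1$ once.

Fork $p$ was hot and no longer is. The set of full forks has not grown, and all new next commands are takes. So any fork that is now hot was either full in $s$ or already the target of a put in $s$. By (H) and (O), it was hot in $s$.

With $F=\{p,p+1,p+2\}$ we have $u\le4$ and $a\le4$, as required.

*Case 2: someone is in position 4.* Not everyone is. Otherwise all forks would be held, although the last update on the path would have put a right fork on the table.

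Call $(p,p+1)$ a *pair* if its positions are $(4,1)$. The left neighbor of a philosopher in position 4 is in position 1 or 4, so a pair exists. The second member of a pair wants a fork that is held, so it is in phase A.

*Stage 1* for a pair advances $p$, then $p+1$, and then $p$ again if fork $p$ is full. Afterwards forks $p$ and $p+1$ are empty, and the next command of $p$ is not open. Fork $p+1$ has ceased to be hot. Only fork $p+2$ can have become hot, and only if it is now full. By (H), this also requires philosopher $p+2$ to be in position 4.

If some pair has $p+2$ outside position 4, Stage 1 therefore suffices, with $F=\{p,p+1,p+2\}$, $u\le4$ and $a\le3$.

Otherwise, going around the table shows that every philosopher is in position 4 or is the second member of a pair. Apply Stage 1 to any pair. If fork $p+2$ is now empty, we are done as before; this includes the case $n=2$. If it is full, the number of hot forks has not grown, and forks $p+2$ and $p+3$ are both hot.

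*Stage 2* advances $p+2$, which puts down fork $p+3$. If philosopher $p+3$ is in position 4, that fork ceases to be hot. If not, advance $p+2$ again, so that fork $p+2$ ceases to be hot. No other fork is affected.

Take $F=\{p,p+1,p+2,p+3\}$, whose users are $p-1,\dots,p+3$. Since $p+1$ is in phase A, we have $u\le4$. This suffices if $a\le4$.

If $a=5$, fork $p$ was full in $s$, so $p-1$ was not in position 4. Hence $p-1\ne p+2$ and $n\ge4$. Philosopher $p+3$ has therefore not moved, and it was not in position 4 either. Thus $p-1$, $p+1$ and $p+3$ are second members of pairs. This gives $u\le2$, and again $2u+4a\le24$. □

**Lemma 7** *Under the local or the exclusive guard, every live state $s$ that is not quiescent has $d(s)\le14$.*

**Proof:** Let $p$ be in phase I with its command on fork $f$, and let $q$ be the other user of $f$. Apply the update. Under the exclusive guard, the state is now quiescent. Under the local guard, each operation below needs only forks that are settled when it is applied.

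The update lowers $b$ by 1 and leaves $p$ unexposed. Only $q$ can gain a demand, and if it does not, we are done. So suppose it does.

If $q$ is in phase U, prepare $p$ and $q$. After five steps in all, $b$ has fallen by 5 and $\tau$ has risen by at most 2.

Otherwise $q$ is in phase P or A, and its next command is an open command on $f$. Since $q$ does not hold $f$, this command is a take. So the command of $p$ was a put, and there are two cases.

*In $s$, $p$ is in position 0 or 3.* Then $f=p$ and $q=p-1$. Prepare $p$ and advance it until it is in position 2, using (O) for its left fork. This takes at most 11 steps in all and lowers $b$ by 3. Fork $p$ is empty again, so $q$ is not exposed. Every demand not present in $s$ contains fork $p+1$. Hence $\tau$ has risen by at most 1.

*In $s$, $p$ is in position 4.* Then $f=p+1$ and $q=p+1$. Prepare $p$, prepare $q$ if necessary, and advance $q$. After at most 8 steps in all, $b$ has fallen by at least 3, and only $p$ and $q$ can have new demands. If $p$ is not exposed, we are done.

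Otherwise advance $p$. It now wants the empty fork $p+1$, so it is not exposed. We are done unless $p-1$ has thereby gained a demand. In that case "put $p$" is a candidate of $p-1$, who does not hold that fork and is therefore in phase U. Prepare $p-1$. After at most 14 steps, $b$ has fallen by at least 5 and $\tau$ has risen by at most 2. □

**Lemma 8** *Under each guard, the instance with four philosophers has a quiescent state $s$ with $d(s)\ge23$.*

**Proof:** Bring everyone to position 1, phase A. Advance philosophers 0 and 2 twice each. Then let each of these two in turn initiate and update the put of its right fork.

In the resulting state $s$, the even philosophers are in position 4, phase U, and the odd ones are in position 1, phase A. Nobody is exposed, so $h^+(s)=b(s)=4$.

Consider a path of length $L$ from $s$ to a state $s'$ with $h^+(s')\le3$. If the path contains $M$ initiates, then $b(s')=4+3M-(L-M)$. Hence
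$$L=4M+4-b(s').$$

Say that a philosopher *occupies* a fork if it holds the fork or has an outstanding command on it. Put $r_i=2$ for even $i$ and $r_i=1$ for odd $i$, so that $\sum_i r_i=6$. Reading off the automaton, the number of initiates of $i$ on the path is at least

- $r_i-1$, if $i$ is in position 1 in $s'$;
- $r_i$, if $i$ occupies its right fork in $s'$, in particular if it is in position 2;
- $r_i+1$, if $i$ occupies both its forks in $s'$.

Call a philosopher *waiting* if, in $s'$, it is in phase P or A and is not exposed. By (O), it is in position 1 or 2, and a neighbor occupies the fork it wants. A waiting philosopher does not occupy its left fork.

*Suppose everyone except possibly one philosopher $q$ is waiting.* Then $q+2$ and $q+3=q-1$ are in position 2, so $q$ occupies its right fork. Either $q+1$ is in position 2, or it is in position 1 and $q$ occupies both forks. In both cases $M\ge6$, so $L\ge25$.

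*Suppose at least two philosophers are not waiting.* Since $b(s')+2\tau(s')\le3$, nobody is in phase U or I, and we have $\tau(s')=1$ and $b(s')\le1$. So the philosophers who are not waiting are the two users of one fork $g$, and their next commands are the same open command.

They cannot both hold $g$, so this command is a take. Thus $g$ is in position 1 and $g-1$ is in position 2. Nobody occupies a left fork, so both waiting philosophers are in position 2. Hence $M\ge5$ and $L\ge23$. □

**Proof:** [Theorem 1] Lemmas 6 and 7 give $ed\le22$ for all live non-goal states under the local and exclusive guards. Lemma 6 gives the same bound for quiescent non-goal states under the mixed guard. The state of Lemma 8 attains the bound, and it is a local minimum by Lemma 2. The remaining claims concern the mixed guard.

*Upper bound.* From a live state, apply all outstanding updates. There are at most $n$. Each lowers $b$ by 1 and creates at most one demand, so it raises $h^+$ by at most 1. At most $n+1$ applications of Lemma 6 then reach a value below the original one. Thus $d\le n+23(n+1)$ and $ed\le24n+22$.

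*Lower bound.* Let $m=\lfloor n/3\rfloor$, and assume $m\ge1$. For $0\le j<m$, bring philosophers $3j$, $3j+1$ and $3j+2$ to positions 2, 3 and 1. Bring any remaining philosophers to position 2, and leave everyone in phase A. Now let each philosopher $3j+1$ initiate its put. In the resulting state $s$ nobody is exposed, so $h^+(s)=3m$.

Follow any path of live states from $s$ up to its first quiescent state, if it has one. Only initiates and updates are applicable on this part of the path.

Before its update, philosopher $3j+1$ has weight 3, and afterwards it has weight 2. After that update, philosopher $3j$ either has weight at least 2, or is still in phase A with demand $\{3j+1\}$. So each $j$ contributes at least 3 to $b+2\tau$ before the update, and at least 4 after it.

A path to a better state must therefore first reach a quiescent state. This takes at least $m$ steps and gives a value of at least $4m$. At least $m+1$ more steps are needed to get below $3m$. So $ed(s)\ge2m$, and $s$ is a local minimum by Lemma 2.

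*Enforced hill-climbing.* The initial state is quiescent. By Lemma 6, it suffices to show that a shortest path from a quiescent state to a better state $s'$ ends in a quiescent state.

Suppose instead that a command on some fork $f$ is outstanding in $s'$. No later action on the path uses the add effects of the corresponding initiate. Deleting this initiate gives a shorter path to a live state $s''$, from which the initiate leads to $s'$.

The initiate raises $b$ by 3 and removes only demands containing $f$, so it lowers $\tau$ by at most 1. Hence $h^+(s'')<h^+(s')$, which contradicts the choice of the path. □

### A.2 Benches

**Proof:** [Theorem 2] Lemma 2 settles Dining-Philosophers, and Lemma 3 gives the upper bound for Schedule. Theorem 3 of Hoffmann (2005) states that $mbed\le2$ in Zenotravel and $mbed\le4$ in Satellite. For each of these three domains, we give a state that attains the bound and has a flat path to an exit.

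*Schedule.* A cold, polished object $o$ must remain polished and receive two different holes. Both the drill press and the punch can make them. A second object has no goals. Let $s$ result from drilling the second object, so that the drill press is busy. Punching $o$ twice is an optimal relaxed plan, so $h^+(s)=2$.

Apply a time step, drill one hole into $o$, and apply another time step. The values along this path are $2,2,2,1$.

In a state of value at most 1, the object $o$ has at least one of its holes. Within two steps of $s$, it can receive only one working step, so it remains unfinished and must also be unscheduled. The two steps must then be a punch and a time step. But the punch destroys the polish, which leaves the value at 2. So $ed(s)=2$.

*Zenotravel.* There are cities $A$ and $B$ and fuel levels 0, 1 and 2. In $s$, the only aircraft is at $A$ with level 1, and the only person is at $B$ with destination $A$. Along the path refuel, fly, board, the values are $3,3,3,2$.

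As long as the person has not boarded, a relaxed plan needs a boarding, a debarking and a flight. The only way to board within two steps is to fly at once. The tank is then empty, so a relaxed plan must refuel, fly and debark. So $ed(s)=2$.

*Satellite.* There are two directions, $C$ and $D$, and $C$ is the only calibration target. The goal is to have images of $D$ in modes 1 and 2. The first satellite carries instruments $i_1$ and $i_2$, which support only mode 1 and only mode 2, respectively. The second carries $j$, which supports only mode 1, and $j'$, which supports only a third mode.

In $s$, both satellites point at $D$. Instruments $i_1$ and $i_2$ have been calibrated and switched off again, $j$ is off and uncalibrated, and $j'$ is on. Switching on $i_1$ and $i_2$ and taking both images is a relaxed plan of length 4.

We show that $h^+\ge4$ in every state within four steps of $s$. Switching an instrument on destroys its calibration, so obtaining a goal image takes at least five steps. A relaxed plan therefore still contains two imaging actions, using $i_2$ and one of $i_1,j$. Call an instrument *ready* if it is on and calibrated. Two more actions are needed in each of the following cases.

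- None of $i_1,i_2,j$ is ready. Each of the two instruments used must be switched on or calibrated.
- $i_1$ is ready. It must be switched off before $i_2$ is switched on.
- $i_2$ is ready. This took at least three steps, so $j$ is still off and uncalibrated. Using either $i_1$ or $j$ takes two more actions.
- $j$ is ready. This took all four steps, and its satellite points at $C$. The plan must switch on $i_2$, and must either switch on $i_1$ or turn the second satellite.

Now switch off $j'$, switch on $j$, turn to $C$, calibrate $j$, and turn to $D$. The relaxed plan of length 4 remains valid throughout, and in the last state three actions suffice. The values along the path are $4,4,4,4,4,3$. So $s$ lies on a bench and $ed(s)=4$. □

## Appendix B. Domain Descriptions

These descriptions follow Hoffmann (2005, Appendix B) and list the features used above.

### B.1 Satellite

A satellite can turn between any two directions and can power one instrument at a time. Switching an instrument on takes the power and deletes the instrument's calibration. Switching it off returns the power and keeps the calibration. Calibrating requires the instrument to be on and the satellite to point at a calibration target. Taking an image requires an instrument that is on, calibrated, pointed in the desired direction, and able to use the desired mode.

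### B.2 Schedule

A working step requires a machine that is not busy and an object that is not scheduled, and it sets both marks. Apart from the marks, it tests and changes only attributes of that object. A time step is available whenever there is a mark, and it clears all marks. The goal is a conjunction of object attributes. Drilling a cold object makes a hole and changes no other attribute. Punching makes a hole and also replaces the surface condition by "rough".

### B.3 Zenotravel

A person can board or leave an aircraft in the city where the aircraft is. An aircraft can fly between any two cities for one unit of fuel, or zoom for two units. It can refuel anywhere, one unit per action, up to the highest fuel level.
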